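# MST in the Congested Clique in $O(\sqrt{\log n/\log\log n})$ Rounds using $\widetilde O(n)$ Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Pemmaraju and Sardeshmukh (FSTTCS 2016) traded time for messages in the *minimum spanning tree (MST)* problem on the *Congested Clique*. With today's constant-round subroutines, their trade-off is $O(1/\varepsilon)$ rounds for $\widetilde O(n^{1+\varepsilon})$ messages, or $O(\log n/\log\log n)$ rounds for $\widetilde O(n)$ messages. The same trade-off between passes and space is known to be optimal in dynamic streams.

This paper shows that the Congested Clique can do quadratically better. We work in the same model: nodes know each other's IDs, weights have $O(\log n)$ bits, and local computation is unrestricted. For every $1/\log n\le\varepsilon\le 1$, we give a randomized algorithm that with high probability computes an MST in $O(1/\sqrt\varepsilon)$ rounds using $\widetilde O(n^{1+\varepsilon})$ messages. In particular, $O(\sqrt{\log n/\log\log n})$ rounds suffice with $\widetilde O(n)$ messages.

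We use two tools. The first is a sampling lemma: if every node samples its $i$-th lightest edge with probability $\min\{1,\kappa/i\}$, where $\kappa\ge 12\ln n$, then with high probability only $O(n\log n/\kappa)$ edges outside the sample's minimum spanning forest $F$ are $F$-light. The second is a way of sampling $F$-light edges from sketches of randomly colored induced subgraphs.

## 1 Introduction

In the *Congested Clique*, $n$ nodes communicate in synchronous rounds, and in each round every node may send an $O(\log n)$-bit message to every other node. The round complexity of MST in this model fell from $O(\log\log n)$ [17] to $O(\log\log\log n)$ [10], then to $O(\log^* n)$ [8], and finally to $O(1)$ [13, 19].

Less is known when the number of messages must be close to linear. Hegeman et al. [10] used $\widetilde O(n)$ messages and $O(\log^5 n)$ rounds, where $\widetilde O$ hides $\mathrm{poly}(\log n)$ factors. Pemmaraju and Sardeshmukh [21] gave a family of algorithms using $O(\log^* n/\varepsilon)$ rounds and $\widetilde O(n^{1+\varepsilon}/\varepsilon)$ messages. A constant-round MST subroutine [13, 19] removes the $\log^* n$ factor. We know of no better trade-off.

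The factor $1/\varepsilon$ has a simple cause. The algorithms of [21] maintain a forest $F$ and use linear sketches to find the *$F$-light* edges, which are the remaining candidates for the MST. With $n^\varepsilon$ words per node, each component recovers about $n^\varepsilon$ such edges, so each iteration gains a factor of about $n^\varepsilon$. We ask the following question.

> *Can a component sample far more of its $F$-light edges than the number of words each of its nodes sends, and does this reduce the number of rounds?*

**Our Contributions.** The answer to both parts is yes. In the model of [21], which is recalled below, we prove the following bounds for all $1/\log n\le\varepsilon\le1$ (Theorem 2.1 and Corollary 2.2). Correctness and both bounds hold with high probability (w.h.p.), meaning with probability at least $1-1/n$.

| Messages | Rounds, previously | Rounds, this paper |
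|---|---|---|
| $\widetilde O(n^{1+\varepsilon})$ | $O(1/\varepsilon)$ | $O(1/\sqrt\varepsilon)$ |
| $\widetilde O(n)$ | $O(\log n/\log\log n)$ | $O(\sqrt{\log n/\log\log n})$ |

We also prove a sampling lemma that may be useful elsewhere (Theorem 3.2). In any weighted simple graph, a non-adaptive sample of $O(\log^2 n)$ edges per node leaves w.h.p. at most $n/2$ unsampled $F$-light edges. For a uniform sample of $\widetilde O(n)$ out of $m$ edges, the lemma of Karger, Klein, and Tarjan [14] gives only the bound $m/\mathrm{poly}(\log n)$.

Our bounds have no analogue in dynamic streams. Assadi, Kol, and Zhang [2] showed that MST in $p=o(\log n/\log\log n)$ passes requires $\widetilde\Omega(n^{1+1/(2p-1)})$ space. Our algorithm relies on a feature that streams lack: each node sees all of its edges, and so knows their order by weight. We prove no lower bound in this paper.

### 1.1 Technical Preliminaries

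**Congested Clique model.** The input is a simple graph $G=(V,E,w)$ on the $n$ nodes. Every node knows all IDs (the KT1 assumption), so we take $V=\{1,\dots,n\}$. Each node knows its incident edges and their $O(\log n)$-bit weights. We break ties by IDs, so weights are distinct.

We write $\mathrm{MSF}(S)$ for the minimum spanning forest of $(V,S)$. At the end, each node must know its incident edges in $\mathrm{MSF}(E)$. A *word* is $O(\log n)$ bits, and node 1 is the *coordinator*.

We describe the algorithm using shared randomness. Lemma 5.5 removes this assumption by an exhaustive search, which the model allows because local computation is unrestricted.

Throughout, $\log$ is to base 2, $\Lambda=\lfloor\log n\rfloor+1$, and $n$ exceeds a large absolute constant. A probability is *negligible* if it is $n^{-\omega(1)}$.

**Linear sketches.** Encode each possible weighted edge $e$ by a distinct nonzero element $\alpha_e$ of a field of characteristic 2 and order $n^{O(1)}$. The *$s$-sketch* of an edge set $Z$ is
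$$\Big(\sum_{e\in Z}\alpha_e^{\,i}\Big)_{i=1}^{2s}.$$
By the Vandermonde determinant, a nonempty set of at most $2s$ edges has a nonzero $s$-sketch. Hence a set of at most $s$ edges, together with its weights, is determined by its $s$-sketch.

To test for emptiness, give every possible weighted edge an independent uniform string of $\Lambda^2$ bits. The *fingerprint* of $Z$ is the XOR of the strings of its edges. A fixed nonempty set has fingerprint zero with negligible probability.

Both maps are linear with respect to symmetric difference, so known edges can be cancelled from a sketch. We also use the observation of Ahn, Guha, and McGregor [1]. Suppose each node of a set $C$ sketches its incident edges in an edge set $P$. Then the sum of these sketches is the sketch of the edges of $P$ with exactly one endpoint in $C$.

**Concentration bounds.** If $X$ is a sum of independent 0-1 variables, then $\mathbf E[2^X]\le e^{\mathbf E[X]}$, and so
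$$\Pr\big(X\ge 2\,\mathbf E[X]+t\big)\le 2^{-t}.\tag{1}$$
We also use Hoeffding's inequality: the average of $N$ independent 0-1 variables deviates from its mean by at least $\delta$ with probability at most $2e^{-2N\delta^2}$.

**MST of a sparse graph.** We call an existing MST algorithm once.

**Theorem 1.1** (Nowicki [19, Corollary 2.4]). *The minimum spanning forest of a graph with $n$ nodes and $m\ge n$ edges can be computed deterministically in $O(1)$ rounds of the Massively Parallel Computation (MPC) model, with $O(n)$ words of memory per machine and $O(m)$ words in total.*

### 1.2 Algorithmic Overview

For an edge set $S$, let $S_{<t}$ be the graph on $V$ formed by the edges of $S$ of weight less than $t$.

**Definition** ($F$-light edge [14], missed edge). Let $F\subseteq E$ be a forest. An edge $e\in E$ is *$F$-light* if its endpoints lie in different components of $F_{<w(e)}$. These two components are the *sides* of $e$, and $\mu(e)$ is the number of nodes in the smaller side. An $F$-light edge outside $F$ is *missed*. We write $L(F)$ for the set of missed edges.

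**Fact 1.2.**

1. *If $F=\mathrm{MSF}(S)$, then $F_{<t}$ and $S_{<t}$ have the same components for every $t$, and no edge of $S$ is missed.*
2. *If $F'=\mathrm{MSF}(F\cup S)$, then $L(F')\subseteq L(F)\setminus S$.*
3. *If $L(F)=\emptyset$, then $F=\mathrm{MSF}(E)$.*

Part 1 is Kruskal's algorithm, part 2 follows from part 1, and part 3 is the cycle rule.

We measure progress by charging each missed edge to the nodes of its two sides.

**Definition** (load). For an $F$-light edge $e$ and a node $x$ in a side $A$ of $e$, let $\gamma_x(e)=\mu(e)/|A|$. In all other cases let $\gamma_x(e)=0$. The *load* of $x$ is $\sum_{e\in L(F)}\gamma_x(e)$. The forest $F$ is *$D$-balanced* if every node has load at most $D$.

The coordinator holds $F$ and repeatedly replaces it by $\mathrm{MSF}(F\cup S)$, where $S$ is a sample of the missed edges. We show that sampling at rate $p$ makes the new forest $\widetilde O(1/p)$-balanced. The task is therefore to sample at a high rate with about $K=\lceil n^\varepsilon\rceil$ words per node. We use three kinds of samples.

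**Sampling by rank.** The first forest comes from a sample in which each node favors its lighter edges. This leaves only $n/(K\,\mathrm{poly}(\log n))$ missed edges. Their endpoints do not know which edges these are. However, they are so few that from then on the coordinator can receive all nonzero sketch sums in $O(1)$ rounds.

**Independent sampling (the slow step).** If $F$ is $D$-balanced, sketches recover an independent sample of rate about $K/D$. This takes $O(1)$ rounds and reduces $D$ to $D/K$, as in [21].

**Sampling by colors (the fast step).** Color the nodes randomly with $q\approx D^{3/4}$ colors and sample the monochromatic edges. Each node lies in only one color class, so the $q$ induced subgraphs can all be sketched for the price of one. If the missed edges leaving a component are spread over many nodes, each class contains few of them and they can all be decoded. The sampling rate is then $1/q$, far above $1/D$.

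There are two obstacles. The first is that the sample is not independent, which we handle by discarding part of it. The second is that a star of missed edges overloads the color class of its center. We locate such centers and query them directly. Edges from small components contaminate the sketches of large components, so we proceed in order of component size, treating sizes within a factor $D^{1/4}$ together.

The fast step reduces $D$ to $D^{7/8}$ in $O(\log n/\log D)$ rounds. It is thus cheap when $D$ is large, while few slow steps are needed when $D$ is small. Switching at $D=n^{\sqrt\varepsilon}$ gives $O(1/\sqrt\varepsilon)$ rounds in total.

**Remark.** The load takes the place of the component-wise bound of [21, Lemma 3.2], which states that every Borůvka component has $\widetilde O(1/p)$ outgoing candidate edges. That statement needs qualification, because the components depend on the sample. On a star with $p=1/2$, the final component of the center has about $n/2$ such edges. We do not use that lemma. Weighting each edge by the size of its smaller side avoids the difficulty, and rank sampling followed by slow steps alone recovers the $O(1/\varepsilon)$-round trade-off.

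### 1.3 Related Work

Theorem 3.2 is closest to the $k$-out theorem of Holm, King, Thorup, Zamir, and Zwick [11]. They show that if every node samples $k\ge c\log n$ uniformly random incident edges, then $O(n/k)$ edges in expectation join different components of the sample. Chen and Chen [4] extended this to all $k\ge2$. These results concern unweighted graphs, and [11] notes that uniform sampling gives no such bound on $F$-light edges. Our proof exposes edges in order of weight, as in [14].

Several other ingredients have been used before. Decoding sketches in sequence while cancelling the edges already found goes back to Becker et al. [3]. Sampling edges through a random node coloring appears in triangle counting [20] and in streaming algorithms for matching [5], and Korhonen [16] uses node partitions to sparsify MST instances. We locate star centers by repeated hashing, as in the Count-Min sketch [6]. Weight-restricted sketches, commander nodes, and scatter-gather routing are taken from [21].

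On general KT1 networks, King, Kutten, and Thorup [15] compute an MST with $\widetilde O(n)$ messages, and time-message trade-offs appear in [7, 9, 12]. The round bounds stated for that setting are polynomial in $n$.

## 2 MST Algorithm

Algorithm 1 uses two subroutines, which are developed in Section 4. Each takes a $D$-balanced forest $F$ held by the coordinator, with $|L(F)|\le n/(K\Lambda^6)$. Each returns a forest $F'$ with $L(F')\subseteq L(F)$, and fails with probability $O(n^{-4})$.

- **Fast-Step** requires $2^{\sqrt{\log n}}\le D\le n$ and returns a $D^{7/8}$-balanced forest.
- **Slow-Step** returns a $(D/K)$-balanced forest. If $D\le K$, it returns $\mathrm{MSF}(E)$.

> **Algorithm 1: MST**
>
> **Input:** The graph $G$ and a parameter $1/\log n\le\varepsilon\le 1/10$.
> **Output:** Each node knows its incident edges in $\mathrm{MSF}(E)$.
>
> 1. Let $K=\lceil n^\varepsilon\rceil$ and $\kappa=K\Lambda^8$. Each node selects its $i$-th lightest edge with probability $\min\{1,\kappa/i\}$, independently for all $i$.
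> 2. The coordinator learns the minimum spanning forest $F$ of the selected edges. Set $D\gets n$.
> 3. While $D>n^{\sqrt\varepsilon}$: set $F\gets$ Fast-Step$(F,D)$ and $D\gets D^{7/8}$.
> 4. While $D\ge1$: set $F\gets$ Slow-Step$(F,D)$ and $D\gets D/K$.
> 5. The coordinator sends each edge of $F$ to its endpoints.

**Table 1.** Time and message complexity of the steps of Algorithm 1.

| Step | Time | Messages | Analysis |
|---|---|---|---|
| 1 | – | – | Local computation |
| 2 | $O(1)$ | $O(nK\Lambda^9)$ | Lemma 5.4 |
| 3, per call | $O(\log n/\log D)$ | $O(n\Lambda^6)$ | Theorem 4.6 |
| 4, per call | $O(1)$ | $O(nK\Lambda^3)$ | Theorem 4.1 |
| 5 | $O(1)$ | $O(n)$ | Lemma 5.1 |

**Theorem 2.1.** *Let $1/\log n\le\varepsilon\le1$. In the KT1 Congested Clique with unrestricted local computation, there is a randomized algorithm that w.h.p. computes the minimum spanning forest of an $n$-node graph with $O(\log n)$-bit weights in $O(1/\sqrt\varepsilon)$ rounds using $O(n^{1+\varepsilon}\log^9 n)$ messages. The hidden constants do not depend on $\varepsilon$.*

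*Proof.* We may assume $\varepsilon\le1/10$. By (1), except with negligible probability every node selects $O(K\Lambda^9)\le n^{1/4}$ edges, so Lemma 5.4 implements Step 2.

By Theorem 3.2 with $\beta=\Lambda^2$, except with negligible probability the first forest satisfies $|L(F)|\le n/(K\Lambda^6)$. Since $\gamma_x(e)\le1$, this forest is $n$-balanced. The set $L(F)$ only shrinks afterwards. Every call in Step 3 has $D>n^{\sqrt\varepsilon}\ge2^{\sqrt{\log n}}$. By induction, the requirements of all calls are met. The last call in Step 4 has $D<K$, so it returns $\mathrm{MSF}(E)$.

Call number $i=0,1,\dots$ in Step 3 has $\log n/\log D=(8/7)^i$, and it takes place only if $(8/7)^i<1/\sqrt\varepsilon$. The running times form a geometric series with sum $O(1/\sqrt\varepsilon)$. Step 4 makes at most $1+\log_K n^{\sqrt\varepsilon}\le1+1/\sqrt\varepsilon$ calls.

There are $O(\sqrt{\log n})$ calls in all. Hence Step 2 dominates the message bounds in Table 1, and the total failure probability is $O(n^{-3})$. Lemma 5.5 removes the shared randomness. ∎

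Taking $\varepsilon=\log\log n/\log n$ gives the following.

**Corollary 2.2.** *In the same model, an MST can be computed w.h.p. in $O(\sqrt{\log n/\log\log n})$ rounds using $O(n\log^{10}n)$ messages.*

## 3 Bounds on $F$-light Edges

### 3.1 The load of a sampled forest

The following lemma allows the sampling decisions to depend on each other.

**Lemma 3.1** (Load Lemma). *Let $e_1,\dots,e_M$ be fixed edges of $G$ in increasing order of weight, and let $S$ be a random subset of them. Let $H_0,\dots,H_M$ be random variables such that $H_i$ determines both $H_{i-1}$ and whether $e_i\in S$. Put $p(e_i)=\Pr(e_i\in S\mid H_{i-1})$, and define $\gamma$ with respect to $\mathrm{MSF}(S)$. For every $\beta>0$, with probability at least $1-n^2e^{-\beta/2}$,*
$$\sum_{i=1}^M p(e_i)\,\gamma_x(e_i)\le\beta\qquad\text{for all }x\in V.\tag{2}$$

*Proof.* Fix $x$. Write $\gamma_i=\gamma_x(e_i)\in[0,1]$ and $p_i=p(e_i)$, and let $X_i$ indicate that $e_i\in S$. By Fact 1.2(1), $\gamma_i$ is determined by $X_1,\dots,X_{i-1}$, and hence by $H_{i-1}$.

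Insert the edges of $S$ in order of weight. If $\gamma_iX_i>0$, then $e_i$ merges the component $A$ of $x$ with another component $B$. The component of $x$ grows by the factor $1+|B|/|A|\ge1+\gamma_i$. Its size never exceeds $n$, so
$$\prod_i(1+\gamma_iX_i)\le n.$$
On the other hand,
$$\mathbf E\Big[\frac1{1+\gamma_iX_i}\,\Big|\,H_{i-1}\Big]=1-\frac{p_i\gamma_i}{1+\gamma_i}\le e^{-p_i\gamma_i/2}.$$
Therefore $Y=\prod_i e^{p_i\gamma_i/2}/(1+\gamma_iX_i)$ has expectation at most 1. If $\sum_ip_i\gamma_i>\beta$, then $Y>e^{\beta/2}/n$. Markov's inequality and a union bound over $x$ complete the proof. ∎

### 3.2 Sampling by rank

Let $r_u(e)$ be the rank of $e$ among the edges at $u$, where the lightest has rank 1.

**Theorem 3.2.** *Let $\kappa\ge2\beta>0$. In a simple graph with distinct weights, let each node $u$ select each incident edge $e$ independently with probability $\min\{1,\kappa/r_u(e)\}$. Let $F$ be the minimum spanning forest of the edges selected by at least one endpoint. With probability at least $1-n^2e^{-\beta/2}$,*
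$$|L(F)|\le\beta n/\kappa.$$
*In particular, if $\kappa\ge12\ln n$, then w.h.p. $|L(F)|\le 6n\ln n/\kappa$.*

*Proof.* Apply Lemma 3.1 to all edges of $G$, with $H_i$ recording which of the first $i$ edges are selected. Then $p(e)\ge\min\{1,\kappa/r_u(e)\}$ for both endpoints $u$ of $e$. Assume that (2) holds. We prove two statements together, by induction on $w(e)$.

- (a) If $e$ is $F$-light and its endpoint $u$ lies in the side $A$, then $r_u(e)\le2|A|$.
- (b) If $e$ is missed, then $p(e)\mu(e)\ge\kappa/2$.

For (a), consider the edges at $u$ that are lighter than $e$. At most $|A|-1$ of them have their other endpoint in $A$. Let $Q$ be the set of the remaining ones.

Since $A$ is a component of $F_{<w(e)}$, every $f\in Q$ is $F$-light and is not in $F$. So $f$ is missed, and (b) applies to it by induction. The side of $f$ containing $u$ is a subset of $A$, so $\sum_{x\in A}\gamma_x(f)\ge\mu(f)$. Summing (2) over $x\in A$ gives
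$$\beta|A|\ \ge\ \sum_{f\in Q}p(f)\mu(f)\ \ge\ |Q|\,\kappa/2.$$
Hence $|Q|\le|A|$, and $r_u(e)\le(|A|-1)+|Q|+1\le2|A|$.

For (b), let $u$ be the endpoint of $e$ in its smaller side. A missed edge was not selected, so $r_u(e)>\kappa$. By (a), $p(e)\ge\kappa/r_u(e)\ge\kappa/(2\mu(e))$. This completes the induction.

Finally, $\sum_{x\in V}\gamma_x(e)=2\mu(e)$ for every $F$-light edge $e$. Summing (2) over all nodes and using (b) gives $\beta n\ge\kappa|L(F)|$. ∎

### 3.3 Clusters

We now organize the missed edges so that they can be sketched. Fix a forest $F\subseteq E$.

A *fragment* is the node set of a component of $F_{<t}$, for some $t\le\infty$. Any two fragments are nested or disjoint. For a fragment $C$, let $t(C)$ be the weight of the lightest edge of $F$ leaving $C$, or $\infty$ if there is none. Then $C$ is a component of $F_{<t(C)}$, and $t(A)\le t(C)$ for fragments $A\subseteq C$.

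The *level* of a fragment $C$ is $\lfloor\log|C|\rfloor$, and the level of a missed edge $e$ is $\ell(e)=\lfloor\log\mu(e)\rfloor$. Levels lie in $\{0,\dots,\Lambda-1\}$. A *cluster* is a fragment that is maximal among the fragments of its level. Clusters of the same level are disjoint, so each node lies in at most $\Lambda$ clusters. The *boundary* of a cluster $C$ is
$$\partial C=\{e\in E:\ e\text{ has exactly one endpoint in }C\text{ and }w(e)<t(C)\}.$$

The *tail* of a missed edge $e$ is its endpoint in the smaller side, with ties broken by ID. The other endpoint is its *head*. The *home* of $e$ is the cluster of level $\ell(e)$ that contains the side of its tail.

**Lemma 3.3.**

1. *Every edge of $\partial C$ is missed, and its level is at most the level of $C$.*
2. *Every missed edge lies in the boundary of its home.*
3. *$\sum_C|\partial C|\le2\Lambda|L(F)|$, where the sum is over all clusters.*
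4. *If $F$ is $D$-balanced and $C$ has level $j$, then at most $2^{j-i+1}D$ edges of $\partial C$ have level at least $i$.*

*Proof.* (1) Let $e\in\partial C$. Since $C$ is a component of $F_{<t(C)}$ and $w(e)<t(C)$, the edge $e$ is $F$-light, is not in $F$, and has a side contained in $C$.

(2) Let $e$ have level $j$ and home $C$. Let $A$ and $B$ be the sides of its tail and head. As $A$ is a component of $F_{<w(e)}$, we have $t(A)\ge w(e)$. Equality is impossible because $e\notin F$ and weights are distinct. Thus $w(e)<t(A)\le t(C)$. If the head were in $C$, then $B\subseteq C$, and so $|C|\ge|A|+|B|\ge2^{j+1}$. This contradicts the fact that $C$ has level $j$.

(3) Each endpoint of a missed edge lies in at most $\Lambda$ clusters.

(4) Each $e\in\partial C$ has a side inside $C$, so it contributes at least $\mu(e)$ to the total load of the nodes of $C$. Hence $\sum_{e\in\partial C}\mu(e)\le D|C|\le2^{j+1}D$. An edge of level at least $i$ has $\mu(e)\ge2^i$. ∎

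## 4 Efficient Sampling of $F$-light Edges

Throughout this section, $K$ is as in Algorithm 1, the coordinator holds a $D$-balanced forest $F$, and $L=L(F)$ satisfies
$$|L|\le n/(K\Lambda^6).\tag{3}$$
Every subroutine uses fresh randomness. It begins by telling each node the name and the threshold $t(C)$ of every cluster $C$ containing it (Lemma 5.3). Given a missed edge with its weight, the coordinator can determine its level, tail and home, and the boundaries in which it lies.

### 4.1 The slow step

> **Algorithm 2: Slow-Step$(F,D)$**
>
> 1. Let $p=\min\{1,\Lambda^2K/D\}$ and $s=5\Lambda^2K$. Using shared randomness, put each pair of nodes in a set $P$ independently with probability $p$.
> 2. For each cluster $C$ containing it, each node computes the $s$-sketch of its edges in $P$ of weight less than $t(C)$. The coordinator obtains the sum for each $C$, which is the sketch of $\partial C\cap P$.
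> 3. The coordinator treats the clusters in increasing order of level. For each $C$, it cancels the edges of $\partial C\cap P$ already found and decodes the rest.
> 4. Return $\mathrm{MSF}(F\cup S)$, where $S$ is the set of edges found.

**Theorem 4.1.** *With probability $1-O(n^{-4})$, Slow-Step takes $O(1)$ rounds, uses $O(nK\Lambda^3)$ messages, and returns a $(D/K)$-balanced forest $F'$ with $L(F')\subseteq L$. If $D\le K$, this forest is $\mathrm{MSF}(E)$.*

*Proof.* Each node contributes $O(K\Lambda^3)\le n^{1/4}$ words in Step 2. By Lemma 3.3(3) and (3), the nonzero sums occupy $O(\Lambda|L|s)=O(n)$ words. So Lemma 5.2 implements Step 2, with each word keyed by its cluster and its position in the sketch.

Let $C$ have level $j$. By Lemma 3.3(4), at most $2D$ edges of $\partial C$ have level $j$. By (1), except with negligible probability at most $4Dp+\Lambda^2\le s$ of them lie in $P$. Assume this for all $C$.

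Suppose that all edges of $L\cap P$ of level below $j$ have been found. After cancellation, the sketch of each cluster of level $j$ describes at most $s$ edges, so it is decoded correctly. By Lemma 3.3(2), this finds all edges of $L\cap P$ of level $j$. By induction, $S=L\cap P$.

If $p=1$, which holds when $D\le K$, then $L(F')=\emptyset$ and $F'=\mathrm{MSF}(E)$ by Fact 1.2. Otherwise, apply Lemma 3.1 to the edges of $F\cup L$, with the sample $F\cup S$ and $\beta=\Lambda^2$. Since $L(F')\subseteq L$, except with negligible probability every load for $F'$ is at most $\Lambda^2/p=D/K$. ∎

### 4.2 Finding the monochromatic missed edges

For the rest of the section, assume $2^{\sqrt{\log n}}\le D\le n$. Then $D$ exceeds every fixed power of $\Lambda$ when $n$ is large. Set
$$q=\lceil D^{3/4}\rceil,\qquad b=\lfloor\tfrac14\log D\rfloor,\qquad R=\Lambda^3.$$

Divide the levels into $\lceil\Lambda/b\rceil=O(\log n/\log D)$ *batches* of at most $b$ consecutive levels. A cluster or missed edge belongs to the batch of its level. Let $Z(C)$ be the set of edges of $\partial C$ in the same batch as $C$. All other edges of $\partial C$ belong to earlier batches. By Lemma 3.3(4),
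$$|Z(C)|\le2^bD\le D^{5/4}\le q^2D^{-1/4}\le q^2/16.\tag{4}$$

For any node $v$, inside or outside $C$, let $d(C,v)$ be the number of edges of $Z(C)$ at $v$. Call a set of pairs $(C,v)$ *accurate* if it contains every pair with $d(C,v)>q/4$ and no pair with $d(C,v)\le q/16$.

Let $h_1,\dots,h_R:V\to\{1,\dots,q\}$ be independent, uniformly random colorings. Let $E_{a,g}$ be the set of edges whose endpoints both have color $g$ under $h_a$. Define
$$\Phi=\big\{(C,v):\ Z(C)\cap E_{a,h_a(v)}\ne\emptyset\text{ for at least }R/6\text{ values of }a\big\}.$$

**Lemma 4.2.** *Except with negligible probability, the following hold for all $C$, $a$ and $g$.*

1. *$\Phi$ is accurate.*
2. *At most $2\Lambda^2$ edges $\{u,v\}\in Z(C)\cap E_{a,g}$ have both $d(C,u)\le q/4$ and $d(C,v)\le q/4$.*
3. *$|C\cap h_a^{-1}(g)|\le2|C|/q+\Lambda^2$.*
4. *If $Z(C)\cap E_{a,g}$ is nonempty, its fingerprint is nonzero.*

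*Proof.* There are polynomially many choices of $C,v,a,g$, so it suffices to treat one.

(1) Let $d=d(C,v)$ and $\pi=\Pr(Z(C)\cap E_{a,h_a(v)}\ne\emptyset)$. Each edge at $v$ lies in $E_{a,h_a(v)}$ with probability $1/q$, independently of the other edges at $v$. Every other edge does so with probability $1/q^2$. If $d>q/4$, then $\pi\ge1-e^{-1/4}>1/5$. If $d\le q/16$, then $\pi\le d/q+|Z(C)|/q^2\le1/8$ by (4). Hoeffding's inequality over the $R$ colorings gives the claim.

(2) The edges of $Z(C)$ that meet the degree condition form a graph with maximum degree at most $q/4$ and at most $q^2$ edges. The probability that $E_{a,g}$ contains a star of $\Lambda$ edges of this graph is at most $n\,(q^\Lambda/\Lambda!)\,q^{-\Lambda}$. For a matching of $\Lambda$ edges, the probability is at most $(q^{2\Lambda}/\Lambda!)\,q^{-2\Lambda}$. Both are negligible. A graph with no such star or matching has at most $2\Lambda^2$ edges, since the endpoints of a maximal matching cover all edges.

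Part 3 follows from (1), and part 4 holds because the fingerprints are independent of the colorings. ∎

Nodes of high degree are handled by direct queries. Let $U\subseteq V$ be a set determined by the shared randomness. To *probe* $(C,v,U)$, the coordinator sends $v$ the threshold $t(C)$, the list $C\cap U$, and a bit saying whether $v\in C$. Node $v$ can then identify its edges in $\partial C$ whose other endpoint lies in $U$, and it returns them.

**Lemma 4.3.** *Suppose that each pair $(C,v)$ of an accurate set is probed at most $R$ times, each time with $|C\cap U|\le2|C|/q+\Lambda^2$. Then all these probes can be carried out together in $O(1)$ rounds with $O(n)$ messages.*

*Proof.* By (4), a cluster $C$ occurs in at most $32|Z(C)|/q\le32qD^{-1/4}$ pairs. In each pair, $v$ is an endpoint of an edge of $\partial C$, so by Lemma 3.3(3) there are at most $4\Lambda|L|$ pairs. Also $\sum_C|C|\le\Lambda n$. The number of words sent by the coordinator is therefore
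$$R\cdot O\Big(\sum_C qD^{-1/4}\cdot\frac{|C|}{q}+\Lambda|L|\cdot\Lambda^2\Big)=O\big(\Lambda^4D^{-1/4}n+\Lambda^6|L|\big)=O(n).$$
The replies contain at most $2R\sum_C|\partial C|\le4\Lambda^4|L|=O(n)$ edges. Lemma 5.1 applies in both directions. ∎

> **Algorithm 3: Monochromatic$(F,D)$**
>
> **Output:** The coordinator knows $\Phi$ and all the sets $L\cap E_{a,g}$.
>
> 1. Draw $h_1,\dots,h_R$ from the shared randomness.
> 2. For each cluster $C\ni v$ and each $a$, node $v$ computes the $2\Lambda^2$-sketch and the fingerprint of its edges in $E_{a,h_a(v)}$ of weight less than $t(C)$. Summing these gives the coordinator the sketch and fingerprint of every $\partial C\cap E_{a,g}$.
> 3. For each batch in increasing order, do the following for all its clusters $C$ in parallel.
>    - (a) Cancel the edges of earlier batches, obtaining the sketch and fingerprint of every $Z(C)\cap E_{a,g}$.
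>    - (b) Use the fingerprints to determine the pairs $(C,v)\in\Phi$.
>    - (c) For each such pair and each $a$, probe $(C,v,U)$, where $U$ is the color class of $v$ under $h_a$.
>    - (d) From the sketch of each $Z(C)\cap E_{a,g}$, cancel those of its edges that the probes returned, and decode the rest.

**Lemma 4.4.** *With probability $1-O(n^{-4})$, Algorithm 3 produces its stated output, $\Phi$ is accurate, and the algorithm uses $O(\log n/\log D)$ rounds and $O(n\Lambda^6)$ messages.*

*Proof.* Node $v$ has no edge in $E_{a,g}$ unless $g=h_a(v)$. Hence the sums in Step 2 are as claimed, although each node contributes only $\Lambda\cdot R\cdot O(\Lambda^2)=O(\Lambda^6)$ words. For each $a$, at most $\sum_C|\partial C|\le2\Lambda|L|$ of the sets $\partial C\cap E_{a,g}$ are nonempty. So the nonzero sums occupy $O(\Lambda^6|L|)=O(n)$ words. Lemma 5.2 implements Step 2, with each word keyed by $(C,a,g)$ and its position.

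Assume the conclusions of Lemma 4.2. Suppose inductively that the coordinator knows the edges of every $L\cap E_{a,g}$ that belong to earlier batches. Then Step 3(a) is correct, and Step 3(b) is correct by Lemma 4.2(4).

Since $\Phi$ is accurate, the probes return every edge of $Z(C)\cap E_{a,g}$ that has an endpoint $v$ with $d(C,v)>q/4$. By Lemma 4.2(2), at most $2\Lambda^2$ edges remain, so Step 3(d) decodes them correctly. Every missed edge of the current batch lies in $Z(C)$ for its home $C$. This completes the induction.

Within Step 3, only the probes need communication. By Lemmas 4.2(3) and 4.3, they take $O(1)$ rounds and $O(n)$ messages per batch. ∎

### 4.3 The fast step

Lemma 3.1 is useful only if every missed edge has a fair chance of being sampled, given the outcomes for the lighter edges. The set of all monochromatic edges need not have this property. For example, if $\{u,x\}$ is monochromatic and $\{x,v\}$ is not, then $\{u,v\}$ cannot be.

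We therefore discard edges so that, in each coloring, a node acts only as a tail or only as a head. Tails of high degree are sampled separately, by probes.

> **Algorithm 4: Fast-Step$(F,D)$**
>
> 1. Run Monochromatic$(F,D)$ and keep only the set $\Phi$.
> 2. Run Monochromatic$(F,D)$ again with fresh randomness. Keep only its colorings $h_1,\dots,h_R$ and its monochromatic missed edges.
> 3. For each $(C,u)\in\Phi$, draw a set $U_{C,u}$ that contains each node independently with probability $1/q$. Probe $(C,u,U_{C,u})$.
> 4. For each $a$, draw a set $T_a$ that contains each node independently with probability $1/2$.
> 5. A missed edge $e$ with tail $u$, head $v$ and home $C$ belongs to $S$ if one of the following holds.
>    - (i) $(C,u)\in\Phi$ and $v\in U_{C,u}$.
>    - (ii) $(C,u)\notin\Phi$, and some $a\equiv\ell(e)\pmod\Lambda$ satisfies $u\in T_a$, $v\notin T_a$ and $h_a(u)=h_a(v)$.
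> 6. Return $F'=\mathrm{MSF}(F\cup S)$.

The reason for two runs is to make $\Phi$ independent of the colorings that define $S$.

**Lemma 4.5.** *Fix an accurate set $\Phi$ and define $S$ as in Step 5. Except with negligible probability, $\mathrm{MSF}(F\cup S)$ is $q\Lambda^2$-balanced.*

*Proof.* Call a missed edge with tail $u$ and home $C$ *probed* if $(C,u)\in\Phi$, and *ordinary* otherwise. We apply Lemma 3.1 to the edges of $F\cup L$ and the sample $F\cup S$.

The initial history $H_0$ consists of all sets $T_a$ and all colors $h_a(v)$ with $v\notin T_a$. The edges are then treated in order of weight, and the history is extended as follows.

- For an edge of $F$, nothing is revealed.
- For a probed edge with tail $u$, head $v$ and home $C$, we reveal whether $v\in U_{C,u}$.
- For an ordinary edge $e$ with tail $u$ and head $v$, we reveal whether $h_a(u)=h_a(v)$, for every $a\equiv\ell(e)\pmod\Lambda$ with $u\in T_a$ and $v\notin T_a$.

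In each case the history now determines whether the edge is sampled. Distinct probed edges use independent coins, so they have $p(e)=1/q$.

Let $e$ be an ordinary edge with tail $u$, head $v$ and home $C$. Let $N$ be the set of heads of the lighter missed edges with the same tail and home. These edges lie in $Z(C)$ and $(C,u)\notin\Phi$, so $|N|\le q/4$. Call an index $a\equiv\ell(e)\pmod\Lambda$ *open* for $e$ if
$$u\in T_a,\qquad v\notin T_a,\qquad h_a(v')\notin\{h_a(u),h_a(v)\}\ \text{ for all }v'\in N\setminus T_a.$$
The history before $e$ determines whether $a$ is open.

Suppose that $a$ is open. Since $u\in T_a$, the color $h_a(u)$ is not part of $H_0$, and edges with head $u$ reveal nothing about it. It has been tested only at edges with tail $u$ and level $\ell(e)$, and all such edges have home $C$. So the history says only that $h_a(u)$ differs from the known colors $h_a(v')$ for $v'\in N\setminus T_a$. Given the history, $h_a(u)$ is uniform on the remaining colors, and $h_a(v)$ is one of them. Thus $p(e)\ge1/q$ whenever some index is open for $e$.

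There are $R/\Lambda=\Lambda^2$ indices $a\equiv\ell(e)\pmod\Lambda$. They are open independently, each with probability at least
$$\tfrac14\,(1-2|N|/q)\ge\tfrac18.$$
Hence $p(e)\ge1/q$ holds for all $e\in L$, except with probability at most $n(7/8)^{\Lambda^2}$, which is negligible.

Except with negligible probability, (2) also holds with $\beta=\Lambda^2$. The missed edges of $\mathrm{MSF}(F\cup S)$ all lie in $L$. So when both events hold, every load for this forest is at most $q\Lambda^2$. ∎

**Theorem 4.6.** *Let $2^{\sqrt{\log n}}\le D\le n$. With probability $1-O(n^{-4})$, Fast-Step takes $O(\log n/\log D)$ rounds, uses $O(n\Lambda^6)$ messages, and returns a $D^{7/8}$-balanced forest $F'$ with $L(F')\subseteq L$.*

*Proof.* Lemma 4.4 covers Steps 1 and 2 and shows that $\Phi$ is accurate. By (1), except with negligible probability $|C\cap U_{C,u}|\le2|C|/q+\Lambda^2$ for all $(C,u)\in\Phi$. So Lemma 4.3 covers Step 3.

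The edges satisfying (i) are returned in Step 3, and those satisfying (ii) are found in Step 2. The coordinator therefore knows $S$ exactly. The theorem follows from Fact 1.2(2), Lemma 4.5, and $q\Lambda^2\le2D^{3/4}\Lambda^2\le D^{7/8}$. ∎

## 5 Routing Subroutines and Shared Randomness

This section supplies the communication primitives used above. They are based on standard techniques, in particular the scatter-gather schemes of [21, Section 4.1].

### 5.1 Routing subroutines

**Lemma 5.1** (Scatter and gather). *The coordinator can send a total of $O(n)$ words to arbitrary nodes, or receive a total of $O(n)$ words from arbitrary nodes, in $O(1)$ rounds with $O(n)$ messages.*

*Proof.* Number the words consecutively and relay word $i$ through node $1+(i\bmod n)$. Each relay handles $O(1)$ words. To obtain the numbering when gathering, each node first reports how many words it has, and the coordinator replies with an offset. ∎

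**Lemma 5.2** (Aggregation). *Suppose each node holds at most $M$ key-value pairs of $O(\log n)$ bits with distinct keys, where $1\le M\le n^{1/4}$. Suppose the XOR of the values with a given key is nonzero for only $O(n)$ keys. With probability $1-O(n^{-4})$, the coordinator learns the XOR for every key in $O(1)$ rounds with $O(nM)$ messages.*

*Proof.* First consider a routing task in which each node is the source of at most $n$ words and the destination of $O(n^{3/4})$ words. Each source sends its words to distinct, uniformly random relays, which forward them. Words at the same relay come from different sources, whose choices are independent. So a given relay receives 24 or more words for a given destination with probability $O((n^{3/4}/n)^{24})=O(n^{-6})$. By a union bound, with probability $1-O(n^{-4})$ the task takes $O(1)$ rounds and $O(1)$ messages per word.

Now divide the nodes into $O(\sqrt n)$ blocks of $O(\sqrt n)$ nodes. In the first stage, each combination of a key and a block is assigned to a shared random node, which receives that block's values for that key and sums them. In the second stage, each key is assigned to a shared random node, which receives its partial sums and adds them.

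In each stage, at most $n^{5/4}$ of the assigned objects occur, and each involves $O(\sqrt n)$ words. By (1), except with negligible probability each node is assigned $O(n^{1/4})$ of them. So both stages are routing tasks of the kind above. Finally, the nonzero totals are gathered by Lemma 5.1. The coordinator knows that all other totals are zero. ∎

**Lemma 5.3** (Announcing clusters). *If the coordinator knows $F$, then every node can learn the name and threshold of each cluster containing it in $O(1)$ rounds with $O(n\Lambda)$ messages.*

*Proof.* Name a cluster by its level and its smallest ID. The coordinator sends the edges of $F$ to distinct relays. Each relay forwards its edge to $\Lambda$ fixed *commanders*, one per level. The commander of level $j$ then sends each node the name and threshold of its cluster of level $j$, if it has one. ∎

**Lemma 5.4** (Sparse MST). *Suppose each node has selected at most $M$ of its edges, where $1\le M\le n^{1/4}$. The coordinator can learn the minimum spanning forest of the selected edges in $O(1)$ rounds with $O(nM)$ messages.*

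*Proof.* Each node notifies the other endpoint of each edge it selected, so that only one copy of each edge is kept. If fewer than $n$ edges remain, gather them by Lemma 5.1. Otherwise, every node sends its $i$-th edge to node $i$. The input now lies on $M$ nodes holding $O(n)$ words each, and we simulate Theorem 1.1 with $O(M)$ nodes acting as machines.

In one MPC round, each machine sends and receives $O(n)$ words. By Lemma 5.1, all machines first learn how many words each machine has for each other machine, since this takes $O(M^3)=O(n)$ words in total.

Regard the words as the edges of a bipartite multigraph between senders and receivers. Its maximum degree is $O(n)$, so all machines can compute the same greedy proper edge coloring with $O(n)$ colors. A word of color $c$ is relayed through node $1+(c\bmod n)$. Each link carries $O(1)$ words, so the MPC round costs $O(1)$ rounds and $O(nM)$ messages. The output forest is gathered by Lemma 5.1. ∎

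### 5.2 Removing shared randomness

The last lemma is Newman's argument [18].

**Lemma 5.5.** *Suppose an MST algorithm with shared randomness is, on every input, correct and within given round and message bounds with probability $1-O(n^{-3})$. Then an algorithm with only private randomness achieves the same w.h.p., using one more round and $n-1$ more messages.*

*Proof.* Include all random choices in the shared string, and stop the algorithm when it reaches its round bound. Draw a list of $n^5$ independent strings. For a fixed input, Hoeffding's inequality shows that the algorithm fails on more than a $1/n$ fraction of the list with probability $e^{-\Omega(n^3)}$.

There are only $2^{O(n^2\log n)}$ inputs. Hence some list has failure fraction at most $1/n$ on every input. Every node finds the lexicographically first such list by exhaustive search. The coordinator chooses a uniformly random position in the list and sends it, as one word, to every other node. ∎
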